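# Minimax Linear Regression Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online linear regression with squared loss, labels in $[-1,1]$, and $T$ covariate vectors that are known in advance. Previous work found an efficient minimax strategy, and a horizon-independent version of it, for covariates that satisfy a box condition. We show that no efficient minimax strategy exists for general covariates unless P = PSPACE. The obstruction survives approximation. For every $\delta\in(0,1)$, estimating the minimax regret to within $T^{1-\delta}$ is PSPACE-complete, and an efficient learner that always comes this close to the minimax regret would imply NP = PSPACE. For a universal constant $\epsilon>0$, estimating the minimax regret to within a factor $1+\epsilon$ is NP-hard, and under Gap-ETH a learner needs exponential time to achieve this factor. The proofs rest on a failure of Anderson's inequality for the squared loss: moving the linear class away from the center of the label range can increase the minimax regret.

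## 1 Introduction

Least squares is easy to solve offline, and online it admits efficient strategies with logarithmic regret. This paper asks how hard it is to play the online game optimally. The protocol is in Figure 1.

> Given: a design $X\in\mathbb Q^{T\times d}$ with rows $x_1^\top,\dots,x_T^\top$
>
> For $t=1,\dots,T$:
> - Learner predicts $\hat y_t\in\mathbb R$
> - Adversary reveals $y_t\in[-1,1]$
> - Learner incurs loss $(\hat y_t-y_t)^2$
>
> Figure 1: Fixed Design Protocol

The regret and the minimax regret are

$$\mathcal R:=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\mathbb R^d}\sum_{t=1}^T(\theta^\top x_t-y_t)^2,\qquad V(X):=\min_{\hat y_1}\max_{y_1}\cdots\min_{\hat y_T}\max_{y_T}\mathcal R .$$

Predicting zero shows that $V(X)\le T$.

Bartlett et al. [2015] solved this game for a class of designs. Let $\boldsymbol P_T=(X^\top X)^\dagger$ and $\boldsymbol P_{t-1}=\boldsymbol P_t+\boldsymbol P_tx_tx_t^\top\boldsymbol P_t$. Under the *box condition*, $\sum_{s<t}|x_t^\top\boldsymbol P_tx_s|\le1$ for all $t$, the minimax prediction is $x_t^\top\boldsymbol P_t\sum_{s<t}y_sx_s$. Malek and Bartlett [2018] showed that the same predictions can be computed from $\boldsymbol P_0$ and the data seen so far.

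Can every design be played optimally? Malek and Bartlett describe the box condition as necessary for efficiency. They also observe that backward induction over adversarial covariates loses its quadratic form after one step. But the lack of a closed form does not exclude an algorithm, still less an approximate one.

**Our contributions** We show that the game is intractable, even with a large allowance for error.

**Definition 1.** *A strategy has excess regret at most $\rho(T)$ if $\mathcal R\le V(X)+\rho(T)$ for all designs and all labels. It is efficient if it computes each prediction from $X$ and the past labels in deterministic polynomial time.*

For every $\delta\in(0,1)$ and a universal $\epsilon>0$, we prove the following.

- Approximating $V(X)$ to within $T^{1-\delta}$ is PSPACE-complete (Theorem 2).
- Approximating $V(X)$ to within $\epsilon T$, and hence to within a factor $1+\epsilon$, is NP-hard (Theorem 3).
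- Minimax predictions cannot be computed efficiently unless P = PSPACE. No efficient strategy has excess regret $T^{1-\delta}$ unless NP = PSPACE. Under Gap-ETH, excess regret $\epsilon T$ requires exponential time (Theorem 4).

The instance is only a matrix. The comparator is unconstrained, the label range is the same in every round, and the adversary has no say in the covariates.

**Outline** Section 2 writes the game as a control problem for the adversary. Section 3 introduces offsets and shows that the value need not be concave in them. Section 4 shows that an offset can even increase the value, and uses this to remove offsets altogether. Section 5 contains the reductions, and Section 6 draws the consequences for strategies.

**Related Work** Vovk [2001] and Azoury and Warmuth [2001] obtained logarithmic regret for online regression. For a fixed design, Gaillard et al. [2019] gave an efficient strategy with regret at most $d+d\ln(1+T/d)$, whose leading term is optimal on the worst design. Chen et al. [2026] showed that, with no advance information about the covariates, sublinear regret against all of $\mathbb R^d$ is impossible for $d\ge2$. Efficient minimax strategies for other squared loss games are due to Takimoto and Warmuth [2000] and Koolen et al. [2014, 2015].

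Computational lower bounds in online learning are known for problems that are already hard offline [Foster et al., 2016; Daskalakis and Syrgkanis, 2016], in oracle models [Hazan and Koren, 2016], and for the optimal mistake bound of an arbitrary finite class [Frances and Litman, 1998; Manurangsi and Rubinstein, 2017]. We know of none for ordinary least squares.

Several of our tools are borrowed. Lemma 1 is an instance of the duality of Abernethy et al. [2009]. Lemma 5 is a discrete form of the variational formula of Boué and Dupuis [1998]. Our PSPACE reduction simulates a game against nature [Papadimitriou, 1985]. Using a gadget with two symmetric optima as a Boolean variable is familiar from spin systems [Sly, 2010]. The main new step is to show that least squares has such a gadget.

## 2 Fixed Design Linear Regression

We temporarily allow an *offset* $u\in\mathbb R^T$, so that the comparator predicts $p=u+X\theta$. Write $V(X,u)$ for the minimax regret of this game. We will specify a round by giving its $p_t$. Let $R$ be the projection onto the orthogonal complement of the columns of $X$. The regret is $\sum_t(\hat y_t^2-2\hat y_ty_t)+F_{X,u}(y)$, with *payoff*

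$$F_{X,u}(y):=\max_\theta\sum_t(2y_tp_t-p_t^2)=\|y\|^2-\|R(y-u)\|^2 .\tag{1}$$

For a law $P$ on $\{\pm1\}^T$, let $m_t:=\mathbb E_P[y_t\mid y_1^{t-1}]$. For $F:\{\pm1\}^T\to\mathbb R$, define

$$\mathcal V[F]:=\max_P\ \mathbb E_P\Big[F(y)-\sum_tm_t^2\Big],$$

and let $P^*$ denote a maximizer. For a single label, with $\Delta=(F(1)-F(-1))/2$,

$$\mathcal V[F]=\frac{F(1)+F(-1)}2+h(\Delta),\qquad h(\Delta):=\begin{cases}\Delta^2/4&|\Delta|\le2,\\|\Delta|-1&|\Delta|>2.\end{cases}\tag{2}$$

The optimal mean is $\Delta/2$ clipped to $[-1,1]$.

The conditional means can be chosen freely, so $\mathcal V$ is computed by applying (2) from the last label to the first. In particular, $\mathcal V$ can be evaluated one group of consecutive labels at a time. It is monotone, commutes with adding constants, and is additive over functions of disjoint sets of labels. It is also invariant under changing the signs of labels.

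**Lemma 1.** *We have $V(X,u)=\mathcal V[F_{X,u}]$, and the minimax prediction in each round is the optimal mean in (2). Every strategy satisfies*

$$\mathbb E_{P^*}\mathcal R=V(X,u)+\sum_t\mathbb E_{P^*}(\hat y_t-m_t)^2.\tag{3}$$

*Proof.* Let $W_t(y_1^t)$ be the result of applying $\mathcal V$ to $F_{X,u}$ over the labels after round $t$. It is a maximum of averages of convex functions, so it is convex on $[-1,1]^t$. Hence the inner maximum in

$$\min_{\hat y}\max_{|y|\le1}\big\{\hat y^2-2\hat yy+W_t(y_1^{t-1},y)\big\}\tag{4}$$

is attained at $y=\pm1$. Let $\bar W$ and $\Delta$ be the half-sum and half-difference of $W_t(y_1^{t-1},\pm1)$. Then (4) equals

$$\bar W+\min_{\hat y}\{\hat y^2+|\Delta-2\hat y|\}=\bar W+h(\Delta)=W_{t-1}(y_1^{t-1}),$$

and the unique minimizer is $\Delta/2$ clipped to $[-1,1]$. Backward induction gives the first two claims. For (3), use $\mathbb E[\hat y_t^2-2\hat y_ty_t]=\mathbb E[(\hat y_t-m_t)^2-m_t^2]$. □

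Let $U$ be the uniform law. The relative entropy of a sign with mean $m$ from a fair sign is $\mathrm{kl}(m)=\sum_{j\ge1}m^{2j}/(2j(2j-1))$, so $m^2\le2\,\mathrm{kl}(m)\le m^2+m^4$. The chain rule and the Gibbs variational principle then give

$$2\ln\mathbb E_Ue^{F/2}\ \le\ \mathcal V[F]\ \le\ 2\ln\mathbb E_Ue^{F/2}+\sum_t\mathbb E_{P^*}m_t^4.\tag{5}$$

We need two facts about $v_n:=\mathcal V[n\bar y^2]$, where $\bar y$ is the mean of $n$ labels. This is the game of Takimoto and Warmuth [2000], and

$$v_n\le1+\ln n,\qquad v_n\to\infty.\tag{6}$$

For the first, (2) maps $(s+y)^2/t$ to at most $s^2/(t-1)+1/t$ when $t\ge2$. The second follows from the lower bound in (5), the central limit theorem and Fatou's lemma.

## 3 Potentials

We will build designs from small games whose offsets are controlled by shared parameters. Below, $C$ and $c$ are positive constants that may change from line to line.

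**Definition 2.** *A gadget is a pair of rational matrices $(X,A)$ with the same number $T$ of rows. Its potential is the function $\Psi(w)=V(X,Aw)$ of the inputs $w$.*

**Lemma 2.**

1. *Sums of potentials, and their compositions with rational linear maps, are potentials.*
2. *A potential satisfies $\Psi(-w)=\Psi(w)$ and $-\|Aw\|^2\le\Psi(w)\le T$. The function $\Psi(w)+\|Aw\|^2$ is convex.*
3. *A potential of one variable is continuously differentiable. It consists of finitely many polynomial pieces with rational coefficients.*
4. *The wall $\omega(w):=-(|w|-1)_+^2$ is a potential.*

*Proof.* For a sum, concatenate the gadgets and give them disjoint coordinates of $\theta$. For a composition, multiply $A$ by the map.

In part 2, evenness follows by negating the labels. The lower bound takes $P=U$ and $\theta=0$, and the upper bound is $F\le T$. Convexity holds because $F_{X,u}(y)+\|u\|^2$ is convex in $u$ for each $y$.

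The properties in part 3 hold for (1) and are preserved by (2). For part 4, a single round with $p=w$ has value $h(2w)-w^2=\omega(w)$. □

The next lemma lets the adversary choose the inputs. We make each input a parameter of the comparator and add a long block of rounds whose labels nearly determine it.

**Lemma 3.** *Take $T$ rounds with $p=u+Aw+X\theta$, and let the comparator optimize over both $w$ and $\theta$. For each $i$, insert anywhere a block of $n_i$ rounds with $p_t=c_i+a_iw_i$, where $a_i\ne0$. Let $\bar y_i$ be the mean label of this block, and put*

$$z_i:=(\bar y_i-c_i)/a_i,\qquad\Lambda:=\mathrm{diag}(n_ia_i^2).$$

*If all labels are $\pm1$ and $y$ denotes those of the original rounds, then the new payoff $F'$ satisfies*

$$0\le F'-\sum_in_i\bar y_i^2-F_{X,u+Az}(y)\le2\|A\Lambda^{-1/2}\|_{\rm op}^2\big(T+\|u+Az\|^2\big).$$

*Proof.* Block $i$ contributes $n_i\bar y_i^2-\Lambda_{ii}(w_i-z_i)^2$ to the sum in (1). Put $e=R(y-u-Az)$ and $w=z+\Lambda^{-1/2}v$. The middle expression equals

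$$\max_v\big\{\|e\|^2-\|e-RA\Lambda^{-1/2}v\|^2-\|v\|^2\big\}.$$

This lies between $0$ and $\|A\Lambda^{-1/2}\|_{\rm op}^2\|e\|^2$, and $\|e\|^2\le2T+2\|u+Az\|^2$. □

There is good reason to expect every potential to be concave. For $X$ of full column rank, Gaussian integration shows that the left side of (5) equals, up to a term independent of $u$,

$$2\ln\int\prod_t\cosh(p_t)\,e^{-p_t^2/2}\,d\theta .$$

The integrand is log-concave in $(\theta,u)$, so this is concave in $u$ by Prékopa's theorem. The true value behaves differently near the edge of the label range, where $m^2$ and $2\,\mathrm{kl}(m)$ differ most.

**Lemma 4.** *There is a potential $f$ of one variable that is not concave.*

*Proof.* By (6), choose an even $n$ with $v_n>48$. Let $x\in\{\pm1\}^n$ have sum zero, and put $f(r)=V(x,r\mathbf 1)$. By Lemma 1,

$$f(r)=\max_P\mathbb E_P\Big[\frac{(x^\top y)^2}n-\sum_t(m_t-r)^2\Big].$$

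Thus $f(0)=v_n$, and constant labels show that $f(1)\ge0$.

Now take $r=1-3/n$ and any $P$. Put $B_\pm=\sum_{t:x_t=\pm1}(1-m_t)\ge0$ and $Z=\sum_tx_t(y_t-m_t)$. Then $x^\top y=B_--B_++Z$, and

$$\mathbb EZ^2=\sum_t\mathbb E(1-m_t^2)\le2\,\mathbb E(B_++B_-).$$

We also have

$$(x^\top y)^2\le\tfrac32(B_+^2+B_-^2)+3Z^2,\qquad n\sum_t(m_t-r)^2\ge2(B_+^2+B_-^2)-6(B_++B_-).$$

The first inequality uses $B_\pm\ge0$, and the second uses Cauchy–Schwarz on each half of the rounds. Therefore

$$nf(r)\le\max_P\mathbb E_P\sum_\pm\big(12B_\pm-\tfrac12B_\pm^2\big)\le144.$$

Concavity would give $nf(r)\ge3f(0)+(n-3)f(1)>144$. □

Fix this $f$. By part 3 of Lemma 2, there are rationals $r_0$ and $s_0>0$ such that $f$ is a polynomial with $f''>0$ on $[r_0-s_0,r_0+s_0]$. Since $f$ grows at most quadratically, $f'$ is Lipschitz on $\mathbb R$. Hence $q(s):=f(r_0+s)+f(r_0-s)$ satisfies

$$|q(s)-q_0-q_2s^2|\le Cs^4\ \ \text{for }|s|\le s_0,\qquad|q'(s)|\le C|s|\ \ \text{for all }s,\tag{7}$$

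with rational $q_0$ and $q_2>0$.

## 4 Breaking the Symmetry

The convex function $q$ can reward the adversary for making discrete choices, but it needs the offset $r_0$, and the game in Figure 1 has no offset. We will make the adversary supply one. This requires a potential whose maximum is not at the origin, which Lemma 4 does not provide.

### 4.1 An Offset Can Increase the Regret

We use blocks with small covariates, which in the limit integrate over an input. The proof of the next lemma is in Appendix A.

**Lemma 5.** *Let $a>0$. Suppose that $\Gamma(z)\le C-cz^2$ and that $\Gamma(z)+a^2z^2/2$ is convex on $\mathbb R$. With $S=n^{-1/2}\sum_{t\le n}y_t$,*

$$\lim_{n\to\infty}\mathcal V\big[S^2+\Gamma(S/a)\big]=2\ln\Big(\frac a{\sqrt{2\pi}}\int e^{\Gamma(z)/2}dz\Big).$$

**Theorem 1.** *There is a potential $g$ of one variable with $g(1)>g(0)$.*

In the construction, an input $\psi$ has two preferred values, $\pm1$. It is confined to a window with center $r$, whose radius is set by a second input $\phi$. As the radius grows, a window centered at $0$ reaches both values at once, whereas a window centered at $1$ reaches them one at a time. Under pure integration these two cases tie. A single label, placed between the two integrations, breaks the tie.

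*Proof.* Put $D(\phi,\psi)=f(r_0\phi+s_0\psi)+f(r_0\phi-s_0\psi)$. This function is even in each argument, and $D(1,\cdot)$ is strictly convex on $[-1,1]$. For positive integers $N,M,H$, consider the potential

$$\Psi(\phi,\psi,r)=ND(\phi,\psi)+H\Big[\omega(\psi)+\omega\Big(\phi+\frac{\psi-r}M\Big)+\omega\Big(\phi-\frac{\psi-r}M\Big)\Big].$$

We only use $r\in\{0,1\}$. The function $D$ is bounded above, and $\omega$ is concave with $\omega(w)\le1-w^2/2$. Hence $\Psi\le C-c(\phi^2+\psi^2)$. In this proof, constants may depend on $N,M,H$.

For $Z_+,Z_->0$, define

$$\nu(Z_+,Z_-):=\exp\big(\tfrac12\mathcal V[2\ln Z_y]\big)=\sqrt{Z_+Z_-}\;e^{h(\ln(Z_+/Z_-))/2},$$

where $y$ is a single label, and set $\nu(0,0)=0$. This function is continuous, nondecreasing and homogeneous of degree one, and $\nu\le\max(Z_+,Z_-)$. Let

$$Z_\pm(\phi,r)=\int e^{\pm\psi-\psi^2/2+\Psi(\phi,\psi,r)/2}d\psi,\qquad J(r)=\int\nu\big(Z_+(\phi,r),Z_-(\phi,r)\big)d\phi.$$

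**Step 1: $J(1)>J(0)$ for suitable $N,M,H$.** Let $I_r(\rho)=[-1,1]\cap[r-\rho,r+\rho]$. For an interval $I$, write $\nu_\phi(I)$ for $\nu$ evaluated at the two integrals $\int_Ie^{\pm\psi-\psi^2/2+ND(\phi,\psi)/2}d\psi$.

The three walls vanish exactly when $|\psi|\le1$ and $|\phi|+|\psi-r|/M\le1$. By dominated convergence,

$$\lim_{H\to\infty}J(r)=2\int_0^1\nu_\phi\big(I_r(M(1-\phi))\big)d\phi.$$

Substitute $\rho=M(1-\phi)$. Since $I_0(\rho)=I_1(\rho)$ for $\rho\ge2$,

$$\lim_{M\to\infty}\lim_{H\to\infty}\frac M2\big(J(1)-J(0)\big)=\int_0^2\big[\nu_1(I_1(\rho))-\nu_1(I_0(\rho))\big]d\rho.\tag{8}$$

Divide (8) by $\int_0^1e^{ND(1,\psi)/2}d\psi$ and let $N\to\infty$. With this normalization, the measure $e^{ND(1,\psi)/2}d\psi$ on $[-1,1]$ converges weakly to unit masses at $1$ and $-1$. There are three cases.

- For $0<\rho<2$, the interval $I_1(\rho)$ captures only the mass at $1$. Its term tends to $\nu(e^{1/2},e^{-3/2})=1$.
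- For $\rho<1$, the interval $I_0(\rho)$ captures neither mass. Its term tends to $0$.
- For $\rho\ge1$, the interval $I_0(\rho)$ captures both. Its term tends to $e^{1/2}+e^{-3/2}$.

By bounded convergence, the normalized right side of (8) tends to

$$2-e^{1/2}-e^{-3/2}>0.12.$$

Choose $N$, then $M$, then $H$ large enough that $J(1)>J(0)$, and fix them.

**Step 2: integrating over $\psi$.** Let $a$ and $\sqrt n$ be positive integers. Take one round with $p=\psi$, then a block of $n$ rounds with $p=a\psi/\sqrt n$, then the rounds of the gadget for $\Psi$. Make $\psi$ a parameter of the comparator, and call the resulting potential $\Phi_{a,n}(\phi,r)$.

Apply Lemma 3, with $z=S/a$, $n\bar y^2=S^2$ and $\Lambda=a^2$, and evaluate the rounds of $\Psi$ first. This shows that $\Phi_{a,n}(\phi,r)$ lies between the values at $\lambda=0$ and $\lambda=C/a^2$ of

$$\mathcal V\big[S^2+\Gamma^\lambda_{y_1}(S/a)\big],\qquad\Gamma^\lambda_y(z):=2yz-z^2+\Psi(\phi,z,r)+\lambda(1+\phi^2+z^2).\tag{9}$$

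For large $a$ and both values of $\lambda$, we have $\Gamma_y^\lambda(z)\le C-c(\phi^2+z^2)$. By Lemma 2, $\Gamma_y^\lambda(z)+a^2z^2/2$ is then also convex in $z$ for every $\phi$. Apply Lemma 5 for each value of $y_1$, and then (2) to $y_1$. As $n\to\infty$, the exponential of half of (9) converges to

$$\frac a{\sqrt{2\pi}}\,\nu\Big(\int e^{\Gamma_+^\lambda/2}dz,\int e^{\Gamma_-^\lambda/2}dz\Big).$$

Moreover, (9) is at most $C-c\phi^2+\mathcal V[S^2-cS^2/a^2]$, and the last term is bounded in $n$ by Lemma 5. So we may integrate the limit over $\phi$. It follows that all limit points, as $n\to\infty$, of

$$\frac{\sqrt{2\pi}}a\int e^{\Phi_{a,n}(\phi,r)/2}d\phi$$

lie in an interval with left end $J(r)$. By dominated convergence in $\lambda$, the length of this interval tends to zero as $a\to\infty$. We can therefore fix $a$, and then $n$, so that $\Phi:=\Phi_{a,n}$ satisfies

$$\int e^{\Phi(\phi,1)/2}d\phi>\int e^{\Phi(\phi,0)/2}d\phi,\qquad\Phi(\phi,r)\le C-c\phi^2 .$$

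**Step 3: integrating over $\phi$.** Before the gadget for $\Phi$, place a block of $n'$ rounds with $p=a'\phi/\sqrt{n'}$, where $a'$ and $\sqrt{n'}$ are integers. Make $\phi$ a parameter. By Lemma 3, the resulting potential $g(r)$ lies between the values at $\lambda=0$ and $\lambda=C/a'^2$ of

$$\mathcal V\big[S^2+\Phi(S/a',r)+\lambda(1+S^2/a'^2)\big].$$

Take $a'$ large and then $n'$ large. By Lemma 5, $(\sqrt{2\pi}/a')\,e^{g(r)/2}$ becomes arbitrarily close to $\int e^{\Phi(\phi,r)/2}d\phi$ for both values of $r$. Hence $g(1)>g(0)$. □

**Corollary 1.** *There is a potential $G$ with $G(r)\le G(1)-(1-|r|)$ for all $|r|\le1$.*

*Proof.* Let $\bar r>0$ be the smallest maximizer of $g$ on $[0,1]$. Since $g$ is piecewise polynomial, $g'>0$ on an open interval ending at $\bar r$. A rational $r^*<\bar r$ close enough to $\bar r$ therefore has $g'(r^*)>0$ and $g<g(r^*)$ on $[0,r^*)$. So $(g(r^*)-g(r^*r))/(1-r)$ has a positive lower bound on $[0,1)$. Take $G(r)$ to be a large integer multiple of the even function $g(r^*r)$. □

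The gadgets for $f$ and $G$ are fixed finite objects that our reductions use as constants. From now on, $C$ is universal.

### 4.2 Removing Offsets

**Lemma 6.** *Let $(X,u)$ be a rational game with $T$ rounds, and let $L\ge T+\|u\|^2$ and $n\ge1$ be integers. In time polynomial in $L$, $n$ and the size of $(X,u)$, one can construct a design $X'$ with at most $n+CL$ rounds such that*

$$0\le V(X')-3LG(1)-V(X,u)\le1+\ln n+CL^2/n .$$

*Proof.* Introduce a new parameter $w$. Take a block of $n$ rounds with $p=w$, then $3L$ copies of the gadget for $G$ with input $w$, then the rounds $p=wu+X\theta$. This game has no offset. In Lemma 3 we have $z=\bar y\in[-1,1]$, so

$$0\le V(X')-\mathcal V[n\bar y^2+\Gamma(\bar y)]\le CL^2/n,\qquad\Gamma(z):=3LG(z)+V(X,zu).$$

For $z\in[0,1]$, (1) gives

$$|F_{X,zu}-F_{X,u}|\le(1-z)\|u\|\big(2\sqrt T+2\|u\|\big)\le3L(1-z).$$

By Corollary 1 and evenness, $\Gamma\le\Gamma(1)$ on $[-1,1]$. Hence $\mathcal V[n\bar y^2+\Gamma(\bar y)]\le\Gamma(1)+v_n$. Setting every label of the block to $1$ achieves $\Gamma(1)$. Now apply (6). □

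## 5 Hardness of the Minimax Regret

### 5.1 Simulating an Interactive Proof

**Theorem 2.** *Fix $\delta\in(0,1)$. Given a design $X$ with $T$ rounds and a rational $\tau$, it is PSPACE-hard to distinguish $V(X)\ge\tau+T^{1-\delta}$ from $V(X)\le\tau$. Conversely, $V(X)$ and the minimax predictions can be computed to within $2^{-b}$ in space polynomial in $b$ and the input size.*

We reduce from a quadratic game against nature. Let

$$Q(\xi,z)=\sum_{i=1}^kb_i\xi_iz_i+\sum_{j=1}^l\ell_j(z)^2,\qquad\mathrm{val}(Q)=\mathbb E_{\xi_1}\max_{z_1\in[0,1]}\cdots\mathbb E_{\xi_k}\max_{z_k\in[0,1]}Q(\xi,z).$$

Here the $\xi_i$ are independent fair signs, $b_i\in\{0,2\}$, and each $\ell_j$ has the form $z_i$, $1-z_i$ or $z_i\pm z_{i'}$.

**Lemma 7.** *Given $Q$ and an integer $\tau$, it is PSPACE-hard to distinguish $\mathrm{val}(Q)\ge\tau+4/3$ from $\mathrm{val}(Q)\le\tau+2/3$.*

*Proof.* Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier [Shamir, 1992]. The best prover is accepted with probability at least $2/3$ on members and at most $1/3$ on non-members.

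Write the verifier's decision as a NAND circuit of the transcript. Introduce a Boolean variable for each transcript bit, in order, and then one for each gate. For a gate $z_g=1-z_iz_j$, the penalty

$$z_iz_j+(3-2z_i-2z_j)(1-z_g)$$

is zero if the gate is correct and at least one otherwise [Rosenberg, 1975]. Let $\pi(z)$ be the output variable minus all penalties. On the Boolean cube, we have $\pm2z_iz_j=(z_i\pm z_j)^2-z_i-z_j$, $z_i=z_i^2$ and $-z_i=(1-z_i)^2-1$. These identities express $2\pi$ as $\sum_j\ell_j^2$ plus a known integer, with polynomially many terms.

Set $b_i=2$ for the verifier's bits and $b_i=0$ for all others. For a verifier bit,

$$2\xi_iz_i=1+\xi_i-2\cdot\mathbf 1\{z_i\ne(1+\xi_i)/2\}.$$

Thus, up to terms whose expectation is a known integer, $Q/2$ is $\pi(z)$ minus the number of miscopied coins. This equals the verifier's decision if all coins and gates are correct, and it is at most zero otherwise. The coins with $b_i=0$ only give the prover extra randomness. So the Boolean value is a known integer plus twice the best acceptance probability.

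Finally, $Q$ is convex in $z$. Averaging and maximizing over later variables preserve convexity in the earlier ones, so allowing $z_i\in[0,1]$ does not change the value. □

To simulate this game, we scale $Q$ down until biasing a coin is not worth its cost $m_t^2$. The choices $z_i$ must nevertheless respond to these small rewards. We achieve this with blocks whose labels are almost all $1$, and which therefore carry almost no noise.

**Lemma 8.** *Given $Q$, one can construct in polynomial time a game $(X,u)$ and a rational $\kappa>0$, with $1/\kappa$ polynomially bounded, such that*

$$|V(X,u)-lq_0-\kappa\,\mathrm{val}(Q)|\le\kappa/6 .$$

*Proof.* Let $1/\sigma$ be an integer, which will be a sufficiently large polynomial in $k+l$. We write $K$ for quantities bounded by a polynomial in $k+l$ independently of $\sigma$. Set

$$\kappa=q_2\sigma^2,\qquad\eta=\sigma^{12},\qquad n=\sigma^{-28}.$$

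The game has shared parameters $w_1,\dots,w_k$ and the following rounds.

1. For $i=1,\dots,k$ in order: one round with $p=\kappa b_iw_i/2$, whose label we call $\xi_i$, followed by a block of $n$ rounds with $p=1-\eta w_i$.
2. For each $i$: a wall with input $w_i$.
3. For each $j$: two copies of the gadget for $f$, with inputs $r_0\pm\sigma\ell_j(w)$.

In Lemma 3 we have $z_i=(1-\bar y_i)/\eta\ge0$ and $\Lambda=\sigma^{-4}I$. Put $\hat z_i=\min(z_i,1)$ and

$$\Gamma_0(\xi,z)=\sum_i\Big(\kappa b_i\xi_iz_i-\frac{\kappa^2b_i^2z_i^2}4\Big)+\sum_jq(\sigma\ell_j(z)),\qquad\Gamma=\Gamma_0-\|z-\hat z\|^2 .$$

Evaluating the rounds in parts 2 and 3 first gives

$$\mathcal V\Big[\sum_in\bar y_i^2+\Gamma\Big]\le V(X,u)\le\mathcal V\Big[\sum_in\bar y_i^2+\Gamma+K\sigma^4(1+\|z\|^2)\Big].\tag{10}$$

By (7), we have $\|\nabla_z\Gamma_0\|\le K\sigma^2(1+\|z\|)$ everywhere, and

$$|\Gamma_0-lq_0-\kappa Q|\le K\sigma^4\quad\text{for }z\in[0,1]^k.\tag{11}$$

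**Lower bound.** Let the $\xi_i$ be fair, and let $z_i^*(\xi_1^i)$ be an optimal policy for $Q$. Draw the labels of block $i$ independently with mean $1-\eta z_i^*$. Each block then has $\mathbb E[n\bar y_i^2-\sum_tm_t^2]\ge0$, where the sum is over that block, and

$$\mathbb E(z_i-z_i^*)^2\le\frac2{n\eta}=2\sigma^{16}.$$

Also $|\Gamma(\xi,z)-\Gamma(\xi,z^*)|\le K(\|z-z^*\|+\|z-z^*\|^2)$. So (10) and (11) give

$$V(X,u)\ge lq_0+\kappa\,\mathrm{val}(Q)-K\sigma^4.$$

**Upper bound.** Fix any law $P$, and let $\bar m_i$ be the average of the $m_t$ in block $i$. The differences $y_t-m_t$ are martingale increments, so $\mathbb E\bar y_i=\mathbb E\bar m_i$ and

$$\mathbb E(\bar y_i-\bar m_i)^2=\frac1{n^2}\sum_t\mathbb E(1-m_t^2)\le\frac{2\eta\,\mathbb Ez_i}n .$$

By Jensen's inequality and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E\Big[n\bar y_i^2-\sum_tm_t^2\Big]&\le n\,\mathbb E\big[(1-\bar y_i)^2-(1-\bar m_i)^2\big]\le2n\,\mathbb E\big[(1-\bar y_i)(\bar m_i-\bar y_i)\big]\\&\le2\sqrt{2n\eta^3\,\mathbb Ez_i^2\,\mathbb Ez_i}\le3\sigma^4\,\mathbb E(1+z_i^2).\end{aligned}$$

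The net contribution of the blocks is therefore absorbed by the last term of (10).

Put $e=\|z-\hat z\|$, so that $\|z\|\le\sqrt k+e$. For small $\sigma$, the gradient bound gives

$$\begin{aligned}\Gamma(\xi,z)+K\sigma^4(1+\|z\|^2)&\le\Gamma_0(\xi,\hat z)+K\sigma^2(1+e)e+K\sigma^4(1+e^2)-e^2\\&\le\Gamma_0(\xi,\hat z)+K\sigma^4 .\end{aligned}$$

Let $\mu_i$ be the conditional mean of $\xi_i$. By (11),

$$V(X,u)\le lq_0+K\sigma^4+\max_P\mathbb E_P\Big[\kappa Q(\xi,\hat z)-\sum_i\mu_i^2\Big].$$

Each $\hat z_i\in[0,1]$ is determined before $\xi_{i+1}$ is drawn. Let $Q_i$ be the value-to-go of the quadratic game after $(\xi_1^i,\hat z_1^i)$. All such values are bounded by $K$ in absolute value. Hence, given the labels before $\xi_i$, the conditional mean of $Q_i$ is at most $Q_{i-1}+K|\mu_i|$. The maximum above is therefore at most

$$\kappa\,\mathrm{val}(Q)+k\max_\mu\big(\kappa K|\mu|-\mu^2\big)\le\kappa\,\mathrm{val}(Q)+K\sigma^4 .$$

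Choosing $\sigma$ so that $K\sigma^4\le\kappa/6$ completes the proof. □

*Proof of Theorem 2.* Lemmas 7 and 8 give a game $(X_0,u_0)$ with $T_0$ rounds, and a threshold, for which a gap of $\gamma=\kappa/3$ in the value is PSPACE-hard. Let $L_0=\lceil T_0+\|u_0\|^2\rceil$. Concatenating $N$ copies on disjoint parameters multiplies the value by $N$.

Apply Lemma 6 with $L=NL_0$ and $n=\lceil4CNL_0^2/\gamma\rceil$, where $C$ is the constant of that lemma. The resulting design has $T\le NB$ rounds, where $B$ is polynomially bounded and independent of $N$. Its gap is at least

$$\tfrac34N\gamma-1-\ln(NB).$$

This exceeds $(NB)^{1-\delta}$ when $N$ is a sufficiently large polynomial.

For the converse, evaluate (2) depth first over the tree of labels. The leaves (1) are computable in polynomial time, and the depth is $T$. The map (2) is nonexpansive in the maximum norm, so it suffices to round each value to $b+O(\log T)$ binary places. □

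### 5.2 A Linear Gap

**Theorem 3.** *There is a constant $\epsilon_0>0$ such that it is NP-hard to distinguish $V(X)\ge\tau+\epsilon_0T$ from $V(X)\le\tau$.*

*Proof.* For some $\rho>0$, the following problem is NP-hard [Håstad, 2001]: given a multigraph with $M$ edges and a number $\tau'$, distinguish $\mathrm{maxcut}\ge\tau'+\rho M$ from $\mathrm{maxcut}\le\tau'$. We may assume that there are no loops or isolated vertices.

Let $\lambda$ be an integer Lipschitz constant of $G$ on $[-1,1]$, and consider the potential

$$\Gamma(z)=\sum_{\text{edges }ij}\Big[\lambda G(z_i)+\lambda G(z_j)+G\Big(\frac{z_i-z_j}2\Big)\Big].$$

By Corollary 1, rounding a coordinate $z_i\in[-1,1]$ to its sign does not decrease any summand. Here we take $\operatorname{sign}0=1$. Thus, on the cube,

$$\Gamma(z)\le c_0M+c_1\,\mathrm{cut}(\operatorname{sign}z),$$

with equality at the vertices, where $c_0=2\lambda G(1)+G(0)$ and $c_1=G(1)-G(0)\ge1$.

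Let $N\ge2$ be an integer. For each vertex $i$, take a block of $N^2\deg(i)$ rounds with $p=w_i$. Follow the blocks by $N$ copies of the gadget for $\Gamma$ with input $w$. There is no offset, and $T\le CN^2M$.

In Lemma 3 we have $z_i=\bar y_i$ and $\|Aw\|^2\le CN\sum_i\deg(i)w_i^2$. The error in that lemma is therefore at most $(C/N)\cdot CNM\le CM$. By (6), under any law the expected net contribution of the blocks is at most

$$\sum_i\big(1+\ln(N^2\deg(i))\big)\le CM\ln N.$$

Constant labels in each block realize any cut, with net contribution zero. Hence

$$Nc_1\,\mathrm{maxcut}\ \le\ V(X)-Nc_0M\ \le\ Nc_1\,\mathbb E_{P^*}\mathrm{cut}(\operatorname{sign}z)+CM\ln N.\tag{12}$$

Fix $N$ with $C\ln N\le\rho N/4$. The values of $V(X)$ in the two cases are then separated by at least $3\rho NM/4$, which is a constant fraction of $T$. □

## 6 Hardness of Minimax Play

A learner might conceivably play well without knowing the value of the game. The next theorem rules this out.

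Its last part assumes randomized Gap-ETH [Dinur, 2016; Manurangsi and Raghavendra, 2017]. This hypothesis concerns 3CNF formulas with $n$ variables and $O(n)$ clauses. It states that, for some $\zeta>0$, no randomized algorithm running in time $2^{\zeta n}$ distinguishes satisfiable formulas from those in which every assignment violates a $\zeta$ fraction of the clauses.

**Theorem 4.** *There is a constant $\epsilon>0$ such that the following hold for every $\delta\in(0,1)$.*

1. *If the minimax prediction can be computed to within $T^{-\delta}$ in polynomial time, then P = PSPACE. If it can be computed to within $\epsilon$ in polynomial time, then P = NP.*
2. *If an efficient strategy has excess regret at most $T^{1-\delta}$, then NP = PSPACE.*
3. *Under Gap-ETH, no deterministic strategy that runs in time $2^{\epsilon T}$ times a polynomial in the input size has excess regret at most $\epsilon T$. In particular, none guarantees $\mathcal R\le(1+\epsilon)V(X)$.*

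*Proof.* (1) Suppose the predictions have accuracy $\beta<1$, and clip them to $[-1,1]$. Let each label be the sign of the approximate prediction. Against the exact minimax prediction, both labels attain the maximum in (4) when $|\Delta|\le2$. When $|\Delta|>2$, the exact prediction is $\operatorname{sign}\Delta$, so our label is $\operatorname{sign}\Delta$ and again attains the maximum.

The minimax strategy therefore has regret exactly $V(X)$ on this sequence. The regret of the approximate predictions, which we can compute, differs from it by at most $4\beta T$. Apply Theorem 2 with $\delta/2$, or Theorem 3 with $\epsilon<\epsilon_0/8$.

(2) By (3), the largest regret of the strategy over $y\in\{\pm1\}^T$ lies between $V(X)$ and $V(X)+T^{1-\delta}$. A label sequence with regret above $\tau+T^{1-\delta}$ is thus an efficiently checkable witness for the problem of Theorem 2 with $\delta/2$.

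(3) The standard reductions from 3SAT through not-all-equal 3SAT to Max-Cut have linear size and preserve constant gaps [Papadimitriou and Yannakakis, 1991]. So under Gap-ETH there are $\rho,\zeta'>0$ for which the Max-Cut problem above has no randomized algorithm running in time $2^{\zeta'M}$. Build the design of Theorem 3 for this $\rho$. By (12) and Markov's inequality, the event

$$\mathcal E=\{\mathrm{cut}(\operatorname{sign}z)>\mathrm{maxcut}-\rho M\}$$

has $P^*(\mathcal E)\ge1/2$.

Let $\beta<1$ be a power of $1/2$, and suppose that a strategy as in the statement exists with $\epsilon=\beta^2$. By (3), $\sum_t\mathbb E_{P^*}(\hat y_t-m_t)^2\le\beta^2T$.

We use the strategy to generate labels. Let $\tilde m_t$ be the point of $\beta\mathbb Z\cap(-1,1)$ nearest to $\hat y_t$, and draw $y_t$ with mean $\tilde m_t$. Call the resulting law $\tilde P$. We have $|\tilde m_t-m_t|\le|\hat y_t-m_t|+\beta$ and $1-\tilde m_t^2\ge\beta$. Bounding each conditional relative entropy by the $\chi^2$ divergence gives

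$$\mathrm{KL}(P^*\|\tilde P)\le\sum_t\mathbb E_{P^*}\frac{(m_t-\tilde m_t)^2}{1-\tilde m_t^2}\le4\beta T .$$

Data processing gives $\mathrm{KL}(P^*\|\tilde P)\ge P^*(\mathcal E)\ln(1/\tilde P(\mathcal E))-\ln2$, so $\tilde P(\mathcal E)\ge e^{-8\beta T}/4$.

The best cut among $O(e^{8\beta T})$ samples from $\tilde P$ therefore decides the Max-Cut problem with high probability. Since $T=O(M)$, the total time is below $2^{\zeta'M}$ for a small enough constant $\beta$ and large $M$. This is a contradiction. □

**Horizon-independent strategies** Suppose the learner sees the covariates one at a time, after receiving a summary of them that is computable in polynomial time. A learner who knows $X$ can simulate it, so Theorem 4 applies. The sequence-by-sequence optimality of Malek and Bartlett [2018, Theorem 2] for bounded labels thus has no efficient extension to all covariate sequences, under the stated assumptions.

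Theorems 2 and 3 also hold if the adversary may stop the game early. Append $4T$ rounds, each with a new parameter of its own, and hence each of value one. Minimax predictions lie in $[-1,1]$, so stopping within the first $T$ rounds yields regret at most $4T$. The value with early stopping is therefore exactly $V(X)+4T$.

**Comparison with log loss** For log loss on a finite alphabet, the minimax regret is the logarithm of a sum of maximized likelihoods [Shtarkov, 1987]. Suppose that $V(X)$ were always within $T^{1-\delta}$ of the logarithm of a sum of exponentially many nonnegative, efficiently computable terms. Approximate counting [Stockmeyer, 1983] and Theorem 2 would then give $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. So least squares has no formula of this kind unless the polynomial hierarchy collapses.

## 7 Conclusion

Without the box condition, the fixed-design regression game can simulate any interactive proof. Efficient strategies attain the optimal worst-case rate. Under standard complexity assumptions, they cannot attain the minimax regret of every design, or come within an arbitrarily small constant factor of it.

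The results have two limitations. The gadgets are very large, so $\epsilon$ is very small, and the dimension of the hard designs grows with $T$. It remains open to find the best factor that an efficient strategy can guarantee, and to decide whether a gap of $\epsilon T$ is already PSPACE-hard.

## A The Gaussian Limit

*Proof of Lemma 5.* Put $\Theta(s)=s^2+\Gamma(s/a)$. This is $s^2/2$ plus a convex function, so it is convex and bounded below. Also $\Theta(s)\le C+\alpha s^2$ for some $\alpha\in(0,1)$. In this proof, constants may depend on $\Theta$ but not on $n$ or $t$.

Under $U$, Hoeffding's inequality gives $\Pr(|S|>s)\le2e^{-s^2/2}$. Since $\alpha<1$, the variables $e^{\Theta(S)/2}$ are uniformly integrable. By the central limit theorem,

$$\mathbb E_Ue^{\Theta(S)/2}\to\frac1{\sqrt{2\pi}}\int e^{\Gamma(s/a)/2}ds=\frac a{\sqrt{2\pi}}\int e^{\Gamma(z)/2}dz .$$

By (5), it remains to show that $\sum_t\mathbb E_{P^*}m_t^4\to0$.

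Let $S_t=n^{-1/2}\sum_{i\le t}y_i$ and $W_t(s)=\mathcal V[\Theta(s+n^{-1/2}\sum_{i>t}y_i)]$. The function $W_t$ is convex and at least $\inf\Theta$. Consider any law of the labels after round $t$, and put $\beta^2=\sum_{i>t}\mathbb Em_i^2$. Splitting $y_i=(y_i-m_i)+m_i$ shows that $n^{-1/2}\sum_{i>t}y_i$ has $L^2$ norm at most $1+\beta$. Hence

$$W_t(s)\le C+\sup_{\beta\ge0}\big\{\alpha(|s|+1+\beta)^2-\beta^2\big\}=C+\frac\alpha{1-\alpha}(|s|+1)^2 .$$

A convex function bounded in absolute value by $C(1+s^2)$ has slope at most $C'(1+|s|)$ in absolute value. By (2), the optimal means therefore satisfy

$$|m_t|\le\tfrac14\big|W_t(S_{t-1}+n^{-1/2})-W_t(S_{t-1}-n^{-1/2})\big|\le\frac{C(1+|S_{t-1}|)}{\sqrt n}.\tag{13}$$

The martingale $n^{-1/2}\sum_{i\le t}(y_i-m_i)$ has bounded $L^4$ norm by Azuma's inequality. So, under $P^*$,

$$\|S_t\|_{L^4}\le C+\frac Cn\sum_{i<t}\big(1+\|S_i\|_{L^4}\big).$$

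The discrete Gronwall inequality gives $\|S_t\|_{L^4}\le C$ for all $t\le n$. Now (13) yields $\sum_t\mathbb E_{P^*}m_t^4\le C/n$. □
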